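# Optimal Rates for Federated Flatness Searching under Directional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Yoon (2024) bound the error of their federated sharpness-aware method FedGF by $O(1/\sqrt{RKS})$ after $R$ rounds with $K$ local steps on $S$ clients. Under partial participation, their bound also has a heterogeneity floor $O(\sigma_g^2)$. One of their assumptions bounds the mean squared error of the *normalized* stochastic gradient by $\sigma_l^2$. We show that this assumption permits a faster rate. For every $\sigma_l^2<2$, a normalized variant of FedGF has error $O(1/(RK)+\sigma_g^2)$. For accuracies $\varepsilon$ above the floor, this lowers the round complexity from $\varepsilon^{-4}$ to $\varepsilon^{-2}$. We also prove lower bounds for all randomized federated algorithms. Under full participation and for each fixed $\sigma_l^2\in(2-\sqrt2,2)$, they determine the minimax rate in all other parameters. The threshold $2$ is sharp, and no speedup is possible far below the floor.

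## 1. Introduction

Federated learning (FL) trains a shared model on data that remain with the clients. To improve generalization, several FL methods run sharpness-aware minimization (SAM; Foret et al., 2021) during local training (Qu et al., 2022; Caldarola et al., 2022). FedGF (Lee & Yoon, 2024) interpolates between a locally and a globally perturbed model. Its main theorem bounds the stationarity error at the rate $R^{-1/2}$.

This rate is usually regarded as final, because it is optimal when the noise is only known to have bounded variance (Arjevani et al., 2023). However, the FedGF theorem also assumes a bound on the noise in the gradient's *direction*. That bound enters its conclusion only through a lower-order term.

This suggests a question: *what is the best rate that these assumptions allow?* The answer is *$1/R$ down to the heterogeneity level, and $1/\sqrt R$ below it.*

We prove this with a variant called FedNGF, which keeps both perturbations and the interpolation but normalizes the local update. To our knowledge, it is the first method to beat $R^{-1/2}$ under these assumptions. We then show that choosing between FedNGF with interpolation coefficient $c=0$ and FedGF with $c=1$ is minimax optimal in a wide range of parameters. For fixed $\sigma_g>0$ and $R\to\infty$ the rate remains $R^{-1/2}$, and our lower bound shows that no algorithm avoids this.

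## 2. Preliminaries and Motivations

### 2.1. Preliminaries of FedGF

**Notations:** There are $N\ge2$ equally weighted clients, and $F=\frac1N\sum_iF_i$. Each round samples a uniform set $\mathcal S^r$ of $S$ clients. We assume $F(w^0)-\inf F\le\Delta$. We write $\operatorname{dir}(v)=v/\|v\|$, with $\operatorname{dir}(0)$ a fixed unit vector.

**Local training:** Starting from $w^r_{i,0}=w^r$, and with $w^{-1}=w^0$, client $i$ computes for $k=0,\dots,K-1$

$$\tilde w^r=w^r+\rho\operatorname{dir}(w^{r-1}-w^r),\qquad \tilde w^r_{i,k}=w^r_{i,k}+\rho\operatorname{dir}\big(\nabla F_i(w^r_{i,k},\zeta'_{i,k})\big),$$

$$g^r_{i,k}=\nabla F_i\big(c\tilde w^r+(1-c)\tilde w^r_{i,k},\ \zeta_{i,k}\big),\tag{1}$$

and sets $w^r_{i,k+1}=w^r_{i,k}-\eta_lg^r_{i,k}$. Lee and Yoon reuse one minibatch for both evaluations. We draw $\zeta'_{i,k}$ and $\zeta_{i,k}$ independently throughout, so that the noise assumption applies at the point in (1).

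**Aggregation:** The server sets $w^{r+1}=w^r-\frac{\eta_g}{S}\sum_{i\in\mathcal S^r}(w^r-w^r_{i,K})$.

**Known bound:** For $S=N$ and $\rho=O(R^{-1/2})$, Theorem 1 of Lee and Yoon states the bound

$$O\Big(\frac{L\Delta}{\sqrt{RKS}}+\frac{(1-c)^2\sigma_g^2}{R}+\frac{L^2(1-c)^2\sigma_l^2}{R^{3/2}\sqrt{KS}}+\frac{L^2c^2\epsilon_{\rm dir}^2}{R}\Big).\tag{2}$$

Here $\epsilon_{\rm dir}$ is the error of the global perturbation direction, and the other constants are defined in Section 5. For $S<N$, the term $O(\sigma_g^2+L^2/R)$ is added. As in Qu et al. (2022), we read (2) as a bound on the expected squared gradient norm at a random round.

### 2.2. Motivations: Gradient Alignment

Unit vectors satisfy $\|u-v\|^2=2-2\langle u,v\rangle$. A bound on the directional noise is therefore a lower bound on an expected cosine.

**Definition 1.** *The alignment of the stochastic gradients is $\kappa:=1-\sigma_l^2/2$.*

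If $\kappa>0$, the normalized stochastic gradient stays correlated with the client's gradient, however small that gradient is. The noise in the magnitude can then be discarded, with no need to average it out.

This has two costs. Magnitudes are needed to balance clients that disagree, and to recognize which iterate has a small gradient. Both costs appear in the optimal rate.

## 3. Related Work

### 3.1. Convergence Rates in FL

The leading noise term $\sqrt{L\Delta\sigma^2/(RKS)}$ is attained by FedAvg with a server step size, by SCAFFOLD and by momentum methods (Karimireddy et al., 2020; Yang et al., 2021; Cheng et al., 2024). Variance reduction gives $R^{-2/3}$, but it needs smoothness of the stochastic gradients (Patel et al., 2022). We do not assume this.

Among flatness searching methods, FedSAM (Qu et al., 2022) introduced the directional assumption. FedLESAM (Fan et al., 2024) and FedNSAM (Liu et al., 2026) retain a leading term of order $R^{-1/2}$. The bound for FedVSSAM (Xiao et al., 2026) has a residual due to noise and heterogeneity. The $O(1/R)$ analysis of FedSMOO (Sun et al., 2023) relies on accurately solved local subproblems.

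### 3.2. Normalization and Lower Bounds

**In centralized learning:** Descent under an expected acute-angle condition goes back to Polyak and Tsypkin (1973). Safaryan and Richtárik (2021) use a related condition for sign methods. Normalized SGD is analyzed under moment bounds by Cutkosky and Mehta (2020) and Hübler et al. (2025). Strong growth also yields fast rates (Vaswani et al., 2019), but it forces the variance to vanish with the gradient, which our assumptions do not. Our final selection step follows Ghadimi and Lan (2013).

**Lower bounds:** We use the chain function and random rotation of Carmon et al. (2020), the randomly revealed links of Arjevani et al. (2023), and the odd–even split of Arjevani and Shamir (2015). Chewi et al. (2023) use randomly placed steep pieces in one-dimensional lower bounds. A dichotomy between single-machine and minibatch methods is known for convex problems (Woodworth et al., 2021). Our new construction hides a steep slope inside the admissible cone of directions.

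## 4. Proposed Method: FedNGF

### 4.1. Training Process of FedNGF

Let $R\ge6$ and $R_0=\lfloor R/6\rfloor$. FedNGF makes three independent runs from $w^0$, each of $R_0$ rounds.

**Local training:** One participating client $i$ computes (1) and updates

$$w^r_{i,k+1}=w^r_{i,k}-\eta_l\operatorname{dir}(g^r_{i,k}).\tag{3}$$

**Aggregation:** The server relays the result, so $w^{r+1}=w^r_{i,K}$. The candidate of the run is $w^r_{i,k}$, for an independent uniform pair $(r,k)$ with $0\le r<R_0$ and $0\le k<K$.

**Selection:** Each candidate is broadcast for $R_0$ further rounds, in which every participant evaluates $K$ stochastic gradients at it. The output $\hat w$ is the candidate whose averaged gradient has the smallest norm.

In the *averaging version*, all participants run (3), the server averages their models, and the candidate is a uniformly chosen $w^r$.

### 4.2. Interpolation Coefficient c

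The server can choose between $c=0$ and $c=1$ without knowing the heterogeneity. The *adaptive version* takes $R\ge8$ and $R_0=\lfloor R/8\rfloor$. It makes three runs as above with $c=0$ and $\eta_l=\sqrt{\Delta/(LR_0K)}$. It also makes one FedGF run of $R_0$ rounds with $c=1$, tuned as in Proposition 1. Selection is then applied to all four candidates.

## 5. Theoretical Analysis

**Assumption 1.** *(Smoothness)* Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** *(Heterogeneity)* $\|\nabla F_i(w)-\nabla F(w)\|\le\sigma_g$ for all $i$ and $w$.

**Assumption 3.** *(Noise)* Each call $g=\nabla F_i(w,\zeta)$ uses fresh randomness. It satisfies $\mathbb Eg=\nabla F_i(w)$ and $\mathbb E\|g-\nabla F_i(w)\|^2\le\sigma^2$, where $\sigma\in[0,\infty]$. Whenever $\nabla F_i(w)\neq0$,

$$\mathbb E\|\operatorname{dir}(g)-\operatorname{dir}(\nabla F_i(w))\|^2\le\sigma_l^2.\tag{4}$$

Lee and Yoon write Assumption 2 at the global iterates. We use the usual form, which does not depend on the algorithm. Their Assumption 3 mentions bounded variance in words but displays only (4). Allowing $\sigma=\infty$ covers both readings. We may assume $\sigma_l^2\le4$.

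The results are stated in terms of

$$\Gamma=\sqrt{L\Delta},\qquad \beta=\frac{\Gamma}{\sqrt{RK}}+\sigma_g,\qquad s=\min\Big\{\Gamma,\ \frac{\sigma}{\sqrt{RKS}}\Big\}.$$

### 5.1. Convergence Analysis of FedNGF

**Theorem 1.** *Let Assumptions 1–3 hold with $\sigma_l^2<2$. For $c\in[0,1]$ and $\rho\ge0$, set*

$$\alpha=\frac1\kappa\Big(\Gamma\sqrt{\frac{1+cK}{RK}}+\sigma_g+L\rho\Big),\qquad \eta_l=\frac{\Delta}{8R_0K\kappa\alpha}.$$

*For every $1\le S\le N$, FedNGF satisfies, with a universal constant $C$,*

$$\mathbb E\|\nabla F(\hat w)\|\le60\alpha,\qquad \mathbb E\|\nabla F(\hat w)\|^2\le C\alpha(\alpha+s).\tag{5}$$

*The averaging version satisfies (5) with $\alpha$ evaluated at $c=1$, under any rule that chooses the coefficient from past rounds.*

**Remark 1.** ***(Quadratic speedup)*** For $c=0$ and $\rho\le\sqrt{\Delta/(LRK)}$, the squared error is

$$O\Big(\frac{L\Delta}{\kappa^2RK}+\frac{\sigma^2}{RKS}+\frac{\sigma_g^2}{\kappa^2}\Big).$$

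There is no term of order $R^{-1/2}$ and no dependence on $\epsilon_{\rm dir}$. If $\varepsilon$ exceeds a universal multiple of $\sigma_g/\kappa$, error $\varepsilon^2$ takes

$$O\Big(1+\frac{L\Delta}{\kappa^2K\varepsilon^2}+\frac{\sigma^2}{SK\varepsilon^2}\Big)$$

rounds. The best bounds of Section 3.1 for this noise model need order $L\Delta\sigma^2/(SK\varepsilon^4)$. For fixed $\kappa$, and up to a constant, the speedup covers every accuracy that the partial participation form of (2) can certify.

Below the floor we use FedGF itself. The next bound comes from the standard FedAvg argument, and we claim no novelty for its rate.

**Proposition 1.** *Let Assumptions 1–3 hold with $\sigma<\infty$, and put $V=\frac{\sigma^2}{SK}+\frac{N-S}{S(N-1)}\sigma_g^2$. Choose $\lambda:=\eta_lKL\le1/8$ and $\eta_g\eta_lK=\min\{1/(6L),\sqrt{\Delta/(LVR)}\}$. A uniformly chosen global iterate $\hat w$ of FedGF satisfies*

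$$\mathbb E\|\nabla F(\hat w)\|^2=O\Big(\frac{\Gamma^2}R+\Gamma\sqrt{\frac VR}+L^2\rho^2+(1-c)^2\lambda^2\Big(\sigma_g^2+\frac{\sigma^2}K\Big)\Big).$$

### 5.2. Optimality Analysis

Consider any randomized algorithm in which each sampled client makes at most $2K$ gradient calls per round, as in FedGF. A query may depend on all answers from earlier rounds and on that client's earlier answers in the current round. The output may depend on all answers.

Let $\mathcal E^*$ be the infimum over such algorithms of the worst-case value of $\mathbb E\|\nabla F(\hat w)\|^2$. The worst case ranges over all dimensions, and over all losses and oracles that satisfy Assumptions 1–3 with initial gap at most $\Delta$.

**Theorem 2.** *With constants depending only on $\sigma_l$:*

1. *If $\sigma_l>0$, then $\mathcal E^*\gtrsim\min\{\beta^2,\ \Gamma^2/R+\Gamma s\}$.*
2. *If $\sigma_l^2>2-\sqrt2$, then $\mathcal E^*\gtrsim s\min\{s,\beta\}$.*
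3. *If $\sigma_l^2>2$, then $\mathcal E^*\gtrsim\Gamma s$, even for $\sigma_g=0$.*

**Corollary 1.** *Fix $\sigma_l^2\in(2-\sqrt2,2)$. Let $R\ge6$, and suppose that $S=N$ or $K\sigma_g^2\le\sigma^2$. Then*

$$\mathcal E^*\asymp\min\Big\{\beta(\beta+s),\ \ \Gamma\Big(\frac\Gamma R+s\Big)\Big\}.\tag{6}$$

*The same holds for every fixed $\sigma_l^2\in(0,2)$ when $s\le\beta$, and in particular when $\sigma^2\le SL\Delta$.*

**Corollary 2.** *Fix $\sigma_l^2\in(0,2)$. If $S=N$, $\sigma^2\le NL\Delta$ and $\rho\le\sqrt{\Delta/(LRK)}$, the adaptive version attains (6) without knowing $\sigma_g$ or $\sigma_l$.*

**Remark 2.** ***(The two ends of the interpolation)*** The first branch of (6) is attained with $c=0$ and the second with $c=1$. This supports the design principle of Lee and Yoon, who favor small $c$ for similar clients and large $c$ for dissimilar ones.

**Remark 3.** ***(The threshold is sharp)*** Take identical clients and $0<\sigma<\infty$. The optimal rate is $1/R$ for every $\sigma_l^2<2$. By part 3 and Proposition 1, it is $1/\sqrt R$ for every $\sigma_l^2>2$.

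**Remark 4.** ***(Directions alone do not give the known bound)*** For $\sigma=\infty$ and $0<\sigma_g\le\Gamma$, part 2 gives $\mathcal E^*\gtrsim\sigma_g\sqrt{L\Delta}$ for every $R$. Thus, in this oracle model, unbiasedness and (4) imply neither a vanishing mean squared error nor a floor of $O(\sigma_g^2)$. The first bound in (5) holds even in this case.

All proofs are in Appendix A.

## 6. Conclusion

The directional assumption behind FedGF permits a quadratic speedup down to the heterogeneity level, and (6) gives the resulting minimax rate. We have not determined whether the term $\beta s$ is necessary when $\sigma_l^2\le2-\sqrt2$. Our bounds also need not match when $S<N$ and $K\sigma_g^2>\sigma^2$. Like (2), our results concern stationarity. They make no claim about test accuracy or about the flatness of the output.

## References

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

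Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

Caldarola, D., Caputo, B., and Ciccone, M. Improving generalization in federated learning by seeking flat minima. *ECCV*, 2022.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

Cheng, Z., Huang, X., Wu, P., and Yuan, K. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024.

Chewi, S., Bubeck, S., and Salim, A. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.

Fan, Z. et al. Locally estimated global perturbations are better than local perturbations for federated sharpness-aware minimization. *ICML*, 2024.

Foret, P., Kleiner, A., Mobahi, H., and Neyshabur, B. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

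Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

Hübler, F., Fatkhullin, I., and He, N. From gradient clipping to normalization for heavy tailed SGD. *AISTATS*, 2025.

Karimireddy, S. P. et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

Lee, T. and Yoon, S. W. Rethinking the flat minima searching in federated learning. *ICML*, 2024.

Liu, J., Shang, F., Tian, Y., Liu, H., and Liu, Y. FedNSAM: Consistency of local and global flatness for federated learning. arXiv:2602.23827, 2026.

Patel, K. K., Wang, L., Woodworth, B., Bullins, B., and Srebro, N. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

Polyak, B. T. and Tsypkin, Ya. Z. Pseudogradient adaptation and training algorithms. *Autom. Remote Control*, 1973.

Qu, Z., Li, X., Duan, R., Liu, Y., Tang, B., and Lu, Z. Generalized federated learning via sharpness aware minimization. *ICML*, 2022.

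Safaryan, M. and Richtárik, P. Stochastic sign descent methods: New algorithms and better theory. *ICML*, 2021.

Sun, Y., Shen, L., Chen, S., Ding, L., and Tao, D. Dynamic regularized sharpness aware minimization in federated learning. *ICML*, 2023.

Vaswani, S., Bach, F., and Schmidt, M. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

Woodworth, B., Bullins, B., Shamir, O., and Srebro, N. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

Xiao, B., Gao, Y., Li, B., Ni, W., Wang, X., and Quek, T. Q. S. FedVSSAM: Mitigating flatness incompatibility in sharpness-aware federated learning. arXiv:2605.09144, 2026.

Yang, H., Fang, M., and Liu, J. Achieving linear speedup with partial worker participation in non-IID federated learning. *ICLR*, 2021.

## A. Proofs

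### A.1. Proof of Theorem 1

**Lemma 1.** *Let $x_0=w^0$ and $x_{t+1}=x_t-\eta z_t$ with $\|z_t\|\le1$, and put $X_t=\|\nabla F(x_t)\|$. Suppose that for some $b\ge0$, conditionally on the past,*

$$\mathbb E_t\langle z_t,\nabla F(x_t)\rangle\ge\kappa X_t-b.$$

*Suppose also that $TL\eta^2\le\Delta$ and $T\eta b\le\Delta$. Let $\mu=\Delta/(\kappa\eta T)$, and let $X=X_t$ for an independent uniform $t\in\{0,\dots,T-1\}$. Then $\mathbb EX\le\frac52\mu$ and $\mathbb EX^2\le7\mu\Gamma$.*

*Proof.* Let $D_t=F(x_t)-\inf F$. Smoothness gives $X_t^2\le2LD_t$ and

$$0\le D_{t+1}\le D_t-\eta\langle z_t,\nabla F(x_t)\rangle+L\eta^2/2.\tag{7}$$

Taking expectations and summing,

$$\mathbb ED_t+\kappa\eta\sum_{j<t}\mathbb EX_j\le\Delta+t(\eta b+L\eta^2/2).\tag{8}$$

For $t\le T$ the right side is at most $\frac52\Delta$. Hence $\mathbb EX\le\frac52\mu$ and $\mathbb ED_t\le\frac52\Delta$.

Next square (7), and use $(\eta X_t+L\eta^2/2)^2\le4L\eta^2D_t+L^2\eta^4/2$. This gives

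$$\mathbb E_tD_{t+1}^2\le D_t^2-2\kappa\eta D_tX_t+(2\eta b+5L\eta^2)D_t+L^2\eta^4/2.$$

Since $2D_tX_t\ge X_t^3/L$, summing yields

$$\frac{\kappa\eta}{L}\sum_{t<T}\mathbb EX_t^3\le\Delta^2+7\Delta\cdot\tfrac52\Delta+\tfrac12\Delta^2=19\Delta^2.$$

So $\mathbb EX^3\le19\mu\Gamma^2$. By Cauchy–Schwarz, $\mathbb EX^2\le(\mathbb EX\cdot\mathbb EX^3)^{1/2}\le7\mu\Gamma$. ∎

**One run.** Condition on the client schedule. The local iterates of a run form one sequence $x_t$ of $T=R_0K\ge RK/12$ steps, each of length $\eta=\eta_l$. The query point $y$ in (1) satisfies $\|y-x_t\|\le\rho+cK\eta$. Therefore

$$\|\nabla F_i(y)-\nabla F(x_t)\|\le b/2,\qquad b:=2(\sigma_g+L\rho+cLK\eta).$$

Given $y$ and the past, (4) gives $\mathbb E\langle z_t,\nabla F_i(y)\rangle\ge\kappa\|\nabla F_i(y)\|$ for $z_t=\operatorname{dir}(g^r_{i,k})$. This is trivial when $\nabla F_i(y)=0$. Consequently,

$$\mathbb E_t\langle z_t,\nabla F(x_t)\rangle\ge\kappa(X_t-b/2)-b/2\ge\kappa X_t-b.$$

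The choice of $\eta$ gives

$$2T\eta(\sigma_g+L\rho)\le\frac\Delta4,\qquad TL\eta^2(1+cK)\le\frac{RK\Delta}{64T}\le\frac\Delta5.\tag{9}$$

Thus Lemma 1 applies with $\mu=8\alpha$.

For the averaging version, apply the lemma to the sequence $w^r$, with $R_0$ steps of size $K\eta$. Here $z_r$ is the average of the round's $SK$ unit vectors. Every query is within $\rho+K\eta$ of $w^r$, so the same argument works with $c=1$ in $b$ and (9).

**Selection.** The gradient norms $Y_1,Y_2,Y_3$ of the candidates are independent, with

$$\mathbb EY_j\le20\alpha,\qquad\mathbb EY_j^2\le56\alpha\Gamma.$$

The selected norm $Y$ is one of them, so $\mathbb EY\le60\alpha$ and $\mathbb EY^2\le168\alpha\Gamma$. This proves (5) when $s=\Gamma$.

Now let $s=\sigma/\sqrt{RKS}$ and $Y_{\min}=\min_jY_j$. By Markov's inequality, $\mathbb P(Y_{\min}>u)\le(20\alpha/u)^3$. Integrating,

$$\mathbb EY_{\min}^2\le3(20\alpha)^2.\tag{10}$$

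Each averaged gradient differs from the global gradient by a bias of norm at most $\sigma_g$, plus noise. Given the candidates, the noise has second moment at most $\sigma^2/(R_0KS)\le12s^2$. Let $\Xi$ be the largest of the three noise norms. Then

$$\mathbb E[\Xi\mid\text{candidates}]\le6s,\qquad Y\le Y_{\min}+2\sigma_g+2\Xi.$$

Multiplying the last inequality by $Y$ and applying Young's inequality gives

$$Y^2\le(Y_{\min}+2\sigma_g)^2+4\Xi\,(Y_1+Y_2+Y_3).$$

Since $\sigma_g\le\alpha$, (10) yields $\mathbb EY^2\le2408\alpha^2+1440\alpha s$. ∎

### A.2. Proof of Proposition 1

Let $\gamma=\eta_g\eta_lK$. Condition on the history before round $r$, put $X=\|\nabla F(w^r)\|$, and call the query points $y_{i,k}$. The update is

$$w^{r+1}=w^r-\gamma(\nabla F(w^r)+\xi+B),\qquad B=\frac1{SK}\sum_{i,k}\big(\nabla F_i(y_{i,k})-\nabla F_i(w^r)\big).$$

Here $\xi$ is the client sampling error plus the averaged gradient noise. These two parts are centered and orthogonal, so $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le V$.

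Given $\mathcal S^r$, let $D=\max_{i,k}(\mathbb E\|w^r_{i,k}-w^r\|^2)^{1/2}$. We have $\|y_{i,k}-w^r\|\le\rho+(1-c)\|w^r_{i,k}-w^r\|$. Minkowski's inequality and orthogonality of the noise give

$$LD\le\lambda\big(X+\sigma_g+L\rho+LD+\sigma/\sqrt K\big).$$

Hence $LD\le2\lambda(X+\sigma_g+L\rho+\sigma/\sqrt K)$. The root mean square of $B$ is at most $L\rho+(1-c)LD$, so

$$\mathbb E\|B\|^2\le X^2/8+Q,\qquad Q:=16L^2\rho^2+32(1-c)^2\lambda^2(\sigma_g^2+\sigma^2/K).$$

By smoothness and $L\gamma\le1/6$,

$$\begin{aligned}\mathbb EF(w^{r+1})-F(w^r)&\le-\tfrac34\gamma X^2+\gamma\mathbb E\|B\|^2+\tfrac32L\gamma^2\big(X^2+V+\mathbb E\|B\|^2\big)\\&\le-\tfrac14\gamma X^2+\tfrac54\gamma Q+\tfrac32L\gamma^2V.\end{aligned}$$

Summing over rounds bounds the error by $4\Delta/(\gamma R)+6L\gamma V+5Q$. Substituting $\gamma$ completes the proof. ∎

### A.3. A Family of Chain Functions

Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}du$. For $x\in\mathbb R^J$, with $x_0:=1$, define

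$$\ell_j(x)=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j),\qquad f=\sum_{j=1}^J\ell_j.$$

We use the following published facts (Carmon et al., 2020; Arjevani et al., 2023, Lemma 2):

- $f(0)-\inf f\le12J$.
- $\nabla f$ is $152$-Lipschitz, and $\|\nabla f\|_\infty\le23$.
- If $|x_J|<1$, then some $j$ has $|x_j|<1$ and $|\partial_jf(x)|>1$.

**Reweighting the last active link.** For $\omega=(\omega_0,\omega_1)$, put

$$\chi_j(x)=\Big(1-16\sum_{l\ge j}(|x_l|-\tfrac14)_+^2\Big)_+^2,\qquad f_\omega=f+\sum_j(\omega_{j\bmod2}-1)\chi_j\ell_j.$$

The sum inside $\chi_j$ is the squared distance to a convex set. Hence $\chi_j\ell_j$ has a bounded, Lipschitz gradient, with universal constants. This product and its gradient vanish outside

$$\{|x_{j-1}|>\tfrac12,\ \ |x_l|<\tfrac12\text{ for all }l\ge j\}.$$

These open sets are pairwise disjoint. So $\sum_{j\text{ odd}}\chi_j\ell_j$ and $\sum_{j\text{ even}}\chi_j\ell_j$ also have bounded, Lipschitz gradients, with universal constants.

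For $0\le m<J$, on the set where $|x_l|<1/4$ for all $l>m$, we have

$$f_\omega=\sum_{j\le m}\big(1+(\omega_{j\bmod2}-1)\chi_j\big)\ell_j+\omega_{(m+1)\bmod2}\,\ell_{m+1}.\tag{11}$$

On this set, the sum over $j\le m$ depends only on $x_1,\dots,x_m$.

**Rotation.** Let $U=(u_1,\dots,u_J)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Set $M=1000\sqrt J$ and

$$P(y)=\psi y,\qquad \psi=(1+\|y\|^2/M^2)^{-1/2},\qquad h_\omega(y)=f_\omega(U^\top P(y))+\|y\|^2/10.$$

Write $h=h_{(1,1)}$. The Jacobian of $P$ is $\psi(I-PP^\top/M^2)$. It has norm at most $1$ and is $O(1/M)$-Lipschitz. Thus there is a universal $C_0$ such that $h_\omega$ is $C_0$-smooth for $\omega\in[0,3]^2$, and for every $\omega$,

$$\|\nabla h_\omega-\nabla h\|\le C_0\max\{|\omega_0-1|,|\omega_1-1|\}.\tag{12}$$

Also $h(0)-\inf h\le12J$.

Let $O_m=\{y:|\langle u_l,P(y)\rangle|<1/4\text{ for all }l>m\}$. We claim that

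$$\|\nabla h\|\ge1/2\quad\text{on }O_{J-1}.\tag{13}$$

If $\|y\|\ge M/5$, then $\|\nabla h(y)\|\ge40\sqrt J-23\sqrt J$. Otherwise $\psi\ge0.98$. Put $x=U^\top P(y)$ and choose $j$ from the third fact above. Then

$$|\langle u_j,\nabla h(y)\rangle|=\Big|\psi\,\partial_jf-\frac{\psi x_j\langle x,\nabla f\rangle}{M^2}+\frac{x_j}{5\psi}\Big|\ge0.98-0.005-0.205,$$

which proves (13).

**Progress.** Suppose that each answer depends on $U$ only through $\nabla h_\omega$ at the query. Suppose also that the weights $\omega$ of all calls are fixed in advance, independently of $U$.

Give each client a counter, initially $0$. A call raises it from $m$ to $m+1$ exactly when $\omega_{(m+1)\bmod2}\ne0$. After each round, all counters are set to their maximum.

**Lemma 2.** *Suppose the counters remain below $J$. If $d$ is large enough in terms of $J,R,K,S$, then with probability at least $0.9$ all queries and the output lie in $O_{J-1}$.*

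*Proof.* Condition on all randomness except $U$. Consider an auxiliary run in which a call ending with counter $m'$ is answered after replacing $u_l$ by zero for all $l>m'$. By induction, a query $y$ made at counter $m$ is a function of $u_1,\dots,u_m$. The same holds for the output, with $m$ the final counter.

Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. Since $\|P(y)\|\le M$, Chebyshev's inequality gives

$$\mathbb P(y\notin O_m)\le16JM^2/(d-J).$$

Take a union bound over at most $2RKS+1$ points. For large $d$, with probability at least $0.9$, each point lies in its set $O_m\subseteq O_{J-1}$. These sets are open, so (11) shows that every auxiliary answer is then the true answer. The two runs therefore coincide. ∎

**Scaling.** For $a>0$, put

$$H_\omega(y)=\frac{C_0a^2}{L}\,h_\omega\Big(\frac{Ly}{C_0a}\Big),\qquad H=H_{(1,1)}.$$

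This multiplies gradients by $a$ and makes $H_\omega$ $L$-smooth for $\omega\in[0,3]^2$. The gap of $H$ is at most $\Delta/2$ provided that

$$a\le\tau_0\Gamma/\sqrt J,\qquad\tau_0:=(24C_0)^{-1/2}.\tag{14}$$

### A.4. Proof of Theorem 2

Take $w^0=0$, and let $n=2RKS$ bound the number of calls. Note that $ns^2\le2\sigma^2$. Choose unit vectors $b_1,\dots,b_N\in\mathbb R^2$ that sum to zero.

It suffices to bound the expected error on a random instance. We skip any case in which the claimed bound is zero. Below, $\tau>0$ is a sufficiently small constant depending only on $\sigma_l$.

**Instance I (sequential steps).** Take $J=2RK+1$ and equality in (14). Every client holds $H$ and returns exact gradients. The counters are at most $2RK$, so Lemma 2 and (13) give

$$\mathcal E^*\gtrsim\Gamma^2/(RK).\tag{15}$$

**Instance II (communication).** Split the clients into groups of sizes $N_0=\lfloor N/2\rfloor$ and $N_1=\lceil N/2\rceil$. They hold $H_{(N/N_0,\,0)}$ and $H_{(0,\,N/N_1)}$ respectively, and return exact gradients. The average loss is $H$.

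Take $J=R+1$ and $a=\min\{\sigma_g/(2C_0),\tau_0\Gamma/\sqrt J\}$. Assumption 2 follows from (12). A counter rises at most once per round, so

$$\mathcal E^*\gtrsim\min\{\sigma_g^2,\Gamma^2/R\}.\tag{16}$$

**Instance III (noise below the floor).** We show that

$$\mathcal E^*\gtrsim\min\{\sigma_g^2,\Gamma s\}.\tag{17}$$

If $\sigma<\Gamma/\sqrt{RKS}$, this follows from (15). Otherwise $\Gamma s\le\sigma^2$, and we set

$$a=\tau\min\{\sigma_g,\sqrt{\Gamma s}\},\qquad J=\lfloor\tau_0^2\Gamma^2/a^2\rfloor\ge1,\qquad p=\min\Big\{p_0,\frac J{10n}\Big\},\qquad p_0=\frac{\sigma_l^2}8.$$

Let $F_i(y,z)=H(y)+\sigma_g\langle b_i,z\rangle$. Each call draws $Z\sim\mathrm{Bernoulli}(p)$ and returns

$$g=\big(\nabla H_{(Z/p,\,Z/p)}(y),\ \sigma_gb_i\big).$$

This oracle is unbiased. By (12), its variance is at most

$$\frac{C_0^2a^2}{p}\le C_0^2\max\Big\{\frac{\tau^2\Gamma s}{p_0},\ \frac{20\tau^4ns^2}{\tau_0^2}\Big\}\le\sigma^2.$$

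When $Z=0$, its error is at most $C_0a$, while $\|\nabla F_i\|\ge\sigma_g$. Since $\|\operatorname{dir}(u)-\operatorname{dir}(v)\|\le2\|u-v\|/\|v\|$, the left side of (4) is at most $4C_0^2\tau^2+4p\le\sigma_l^2$.

Counters rise only when $Z=1$. By Markov's inequality, they stay below $J$ with probability at least $0.9$. Lemma 2 and (13) now give (17).

Combining (15), (16) and (17) proves part 1.

**Proof of part 3.** Again we may assume $\Gamma s\le\sigma^2$. Repeat Instance III with

$$F_i(y,z)=H(y),\qquad a=\tau\sqrt{\Gamma s},\qquad p_0=(\sigma_l^2-2)/8.$$

Replace the last block of $g$ by $\pm\Lambda ab_1$, with a fresh uniform sign and $\Lambda=4C_0/(\sigma_l^2-2)$.

When $Z=0$, we have $\langle g,\nabla F_i\rangle\ge-C_0a\|\nabla F_i\|$ and $\|g\|\ge\Lambda a$. So the left side of (4) is at most $2+2C_0/\Lambda+4p\le\sigma_l^2$. The variance grows by $\Lambda^2a^2$, and remains at most $\sigma^2$ for small $\tau$. The progress argument is unchanged and gives $\mathcal E^*\gtrsim\Gamma s$.

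**Instance IV (a hidden steep slope).** Since $\sigma_l^2>2-\sqrt2$, we can fix $\theta\in(\pi/4,\pi/2)$ such that

$$p_0:=\big(\sigma_l^2-2+2\cos\theta\big)/4>0.$$

Take $H$ and $a$ from Instance I, and set

$$m_*=\max\{a/2,\sigma_g\}\asymp\beta,\qquad A=\tau s,\qquad B=\min\{A,\ m_*\tan(2\theta-\pi/2)\}.$$

*The losses.* Define a periodic function $\phi'$ as follows. It falls from $B$ to $-A$ with slope $-L$ and returns to $B$ with slope $L$. It then stays at $B$ for a length $(A^2-B^2)/(BL)$.

Its integral over one period is zero, so its primitive $\phi$ is periodic. The oscillation of $\phi$ equals the area of the negative part of $\phi'$, which is $A^2/L\le\Delta/2$.

The period is $(A+B)^2/(BL)\le4A^2/(BL)$, and the negative part contributes $2A^3/(3L)$ to $\int\phi'^2$. Let $\Theta$ be a uniform phase, independent of everything else. Then

$$\mathbb E\,\phi'(t+\Theta)^2\ge AB/6\quad\text{for every fixed }t.\tag{18}$$

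Let

$$F_i(t,y,z)=\phi(t+\Theta)+H(y)+\sigma_g\langle b_i,z\rangle.$$

Assumptions 1 and 2 hold, and the gap of $F$ is at most $\Delta$.

*The oracle.* Put $q=(\nabla H(y),\sigma_gb_i)$, so that $\nabla F_i=(\phi',q)$. Define a vector that does not depend on the phase:

$$\bar g=\big(-\min\{A,\|q\|\cot\theta\},\ q\big).$$

If $\|q\|<m_*$, the oracle returns the exact gradient. Otherwise it returns

$$g=\bar g+\frac Zp(\nabla F_i-\bar g),\qquad Z\sim\mathrm{Bernoulli}(p),\qquad p=\min\Big\{p_0,\frac1{10n}\Big\}.$$

It is unbiased, with variance at most $4A^2/p\le\sigma^2$.

To check (4) when $\|q\|\ge m_*$, work in the plane spanned by $(0,q)$ and the $t$-axis. Measure angles from $(0,q)$ toward negative $t$. By the choice of $B$, the angle of $\nabla F_i$ lies in

$$\big[-(2\theta-\pi/2),\ \arctan(A/\|q\|)\big].$$

The angle of $\bar g$ is $\min\{\arctan(A/\|q\|),\ \pi/2-\theta\}$. It is within $\theta$ of both endpoints of this interval. Hence the left side of (4) is at most $2-2\cos\theta+4p\le\sigma_l^2$.

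*The phase stays hidden.* Consider a reference run that always receives $\bar g$. By Lemma 2 and (13), all of its queries have $\|q\|\ge m_*$ with probability at least $0.9$. All $n$ Bernoulli variables are zero with probability at least $0.9$.

When both events occur, the true run equals the reference run. These events and the reference output are jointly independent of $\Theta$. By (18),

$$\mathbb E\|\nabla F(\hat w)\|^2\ge0.8\,AB/6\gtrsim s\min\{s,\beta\}.$$

This proves part 2. ∎

### A.5. Proofs of the Corollaries

**Corollary 1.** Take $\rho\le\sqrt{\Delta/(LRK)}$. Theorem 1 with $c=0$ attains the first branch of (6).

Under the stated conditions, $V\le2\sigma^2/(SK)$. So Proposition 1 with $c=1$ attains the second branch when $s<\Gamma$. When $s=\Gamma$, the output $w^0$ suffices, because $\|\nabla F(w^0)\|^2\le2\Gamma^2$.

For the lower bound, use part 1 of Theorem 2 if $s\le\beta$, and part 2 if $s>\beta$. ∎

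**Corollary 2.** Inequality (8) does not use the step size restrictions of Lemma 1. With $T=R_0K$, $\eta=\sqrt{\Delta/(LT)}$ and $b=2(\sigma_g+L\rho)$, it gives $\mathbb EY_j=O(\beta/\kappa)$ for the three normalized candidates.

Let $Y_{\min}$ be the smallest of the four gradient norms. The argument for (10), together with Proposition 1, gives

$$\mathbb EY_{\min}^2=O\big(\min\{\beta^2/\kappa^2,\ \Gamma^2/R+\Gamma s\}\big).$$

Under full participation, the estimates used for selection are unbiased. Hence $Y\le Y_{\min}+2\Xi$, where

$$\mathbb E\Xi^2=O\big(\sigma^2/(RKN)\big)=O\big(\Gamma^2/(RK)\big).$$

This last quantity is dominated by both terms of the minimum, which proves the claim. ∎
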